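# Shadow Iterates That Cannot Converge: Limits to Infeasibility Detection in a Fixed Neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd showed that, on a strictly infeasible linear program, a subsequence of the normalized ("shadow") iterates of the Kojima-Megiddo-Mizuno algorithm converges to a certificate of infeasibility. We show that the whole sequence converges, but that in semidefinite programming this can be unattainable. For each wide neighborhood we construct a strictly infeasible problem of order seven, with starting points arbitrarily near $(I,0,I)$. If the dual HKM direction is used and the iterates stay in the neighborhood, then no choice of centering parameters in $[0,1]$ and of separate primal and dual step sizes makes the shadow iterates converge to a certificate. Every such choice also needs $\Omega(\ln^2(1/\epsilon))$ iterations to reach residual $\epsilon$, and this bound is tight. Nonconvergence extends to the HKM and Nesterov-Todd directions when the step sizes are equal and complementarity falls no faster than infeasibility.

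## 1 Introduction

Infeasible-interior-point (IIP) methods take damped Newton steps from points that need not satisfy the equality constraints. Kojima, Megiddo, and Mizuno (KMM) [6] proved global convergence for linear programming, and Zhang [18] and others extended the methods to semidefinite programming. Unlike the homogeneous approach [17], or the methods analyzed by Karimi and Tunçel [5], they make no provision for infeasible problems.

Todd [14] explained why they detect infeasibility nevertheless. Suitably rescaled, their iterates become *shadow iterates*, which take Newton steps for a problem whose solutions are certificates of infeasibility. He established this correspondence for linear programming and for the usual semidefinite directions. For the KMM algorithm on a strictly infeasible linear program, he proved that a subsequence of the shadow iterates converges to a certificate. He then asked for a rule for the centering parameter and the step sizes under which the iterates become dual feasible and the shadow iterates converge.

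Our aim is to find how much of this can be achieved while the iterates stay in a fixed wide neighborhood. The answers for linear and semidefinite programming differ, although the algebraic correspondence is the same for both.

Several earlier results are related. Tsuchiya et al. [15] describe the limits of IIP methods on semidefinite programs that are not strongly infeasible; in the remaining case, which includes ours, they show that complementarity does not tend to zero. The semidefinite central path converges [3], though the paths of other barriers need not [1]. Sim and Zhao [12] and Sim [11] study the off-central paths of the directions considered here; their accumulation points are optimal, but the paths can behave irregularly at the end. Muramatsu and Vanderbei [9] show that primal-dual affine-scaling algorithms can fail for semidefinite programming. These negative results concern particular paths or algorithms. Our main example defeats every parameter rule that respects the neighborhood, even one designed for that instance.

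Section 2 describes the method. Section 3 treats linear programming. There, dual feasibility can be unattainable within a given neighborhood from the all-ones starting point (Theorem 3.1), but the subsequence in Todd's theorem can be replaced by the whole sequence (Theorem 3.2).

Section 4 introduces the semidefinite example, and Section 5 contains our main results. For the dual HKM direction, Theorem 5.1 rules out convergence to a certificate, and Theorem 5.2 shows that the dual objective is at most $e^{C\sqrt k}$ after $k$ iterations. Theorem 5.3 extends nonconvergence to the other two directions, for equal step sizes under a standard safeguard. In all our examples the right-hand side is large compared with the starting point. Section 6 discusses the remaining cases.

## 2 The Method and Its Shadow Iterates

### 2.1 The iteration

We consider

$$(P)\quad \min\ \langle c,x\rangle,\quad Ax=b,\quad x\succeq0,\qquad\qquad (D)\quad \max\ \langle b,y\rangle,\quad A^*y+s=c,\quad s\succeq0.$$

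Here $x$ and $s$ are block-diagonal symmetric matrices of order $n$, and $A$ is surjective. Linear programming is the case of scalar blocks. Norms of matrices are Frobenius norms, and $\operatorname{sym}Y:=(Y+Y^T)/2$. For positive quantities, $f\asymp g$ means $f=O(g)$ and $g=O(f)$.

Let $(x,y,s)$ be an iterate with $x,s\succ0$, and put $\mu:=\langle x,s\rangle/n$. Factor $x=LL^T$ blockwise and set

$$W:=L^TsL,\qquad U:=L^{-1}\Delta x\,L^{-T},\qquad V:=L^T\Delta s\,L.$$

The eigenvalues $w_j$ of $W$ are those of $xs$. For $\sigma\in[0,1]$, the search direction solves

$$A\Delta x=b-Ax,\qquad A^*\Delta y+\Delta s=c-A^*y-s,\qquad V=\sigma\mu I-W-\mathcal M(U). \tag{2.1}$$

In an orthonormal eigenbasis of $W$, the operator $\mathcal M$ multiplies $U_{jl}$ by a mean of $w_j$ and $w_l$. The harmonic mean gives the HKM direction [4, 7, 8], the geometric mean the Nesterov-Todd (NT) direction [10], and the arithmetic mean the dual HKM direction [7, 8]. For the last of these,

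$$\Delta s=\sigma\mu x^{-1}-s-\operatorname{sym}(s\,\Delta x\,x^{-1}). \tag{2.2}$$

The three agree on scalar blocks. Since $\mathcal M$ is positive definite, (2.1) has a unique solution. The next iterate is $x_+:=x+\alpha_P\Delta x$, $(y_+,s_+):=(y,s)+\alpha_D(\Delta y,\Delta s)$.

**Definition 2.1** *A* run *is an infinite sequence of such iterates, with $x_k,s_k\succ0$. The parameters $\sigma\in[0,1]$ and $\alpha_P,\alpha_D>0$ are chosen arbitrarily at each iteration, except that a step size may exceed 1 only if the corresponding iterate is already feasible. For $\gamma\in(0,1)$, the run is* $\gamma$-central *if $\lambda_{\min}(x_ks_k)\ge\gamma\mu_k$ for all $k$.*

We usually omit the iteration index. If $\phi_k$ and $\psi_k$ are the products of the factors $1-\alpha_P$ and $1-\alpha_D$ over the first $k$ iterations, then

$$Ax_k=\phi_kAx_0+(1-\phi_k)b,\qquad c_k:=A^*y_k+s_k=\psi_kc_0+(1-\psi_k)c.$$

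In particular, $c_k$ is bounded.

### 2.2 Shadow iterates

A *certificate* of primal infeasibility is a pair with $A^*\bar y+\bar s=0$, $\bar s\succeq0$, and $\langle b,\bar y\rangle>0$. If there is one with $\bar s\succ0$, then $(P)$ is *strictly infeasible*. With $\beta_k:=\langle b,y_k\rangle$, the dual part of Todd's shadow iterate is $(y_k,s_k)/\beta_k$; we need only this part. It is an iterate for

$$(\bar D)\quad \max\ \langle Ax_0,\bar y\rangle,\qquad A^*\bar y+\bar s=0,\quad\langle b,\bar y\rangle=1,\quad\bar s\succeq0,$$

and its residual in the first equation is $c_k/\beta_k$. Note that $(\bar D)$ amounts to minimizing $\langle x_0,\bar s\rangle$.

Goal (b) of [14, Section 5.2] asks that, when $(P)$ is strictly infeasible and no exact certificate turns up, the iterates become dual feasible and the shadow iterates converge to optimality. Goal (c) is its counterpart for $(D)$. The goals are stated there for linear programming, and [14, Theorem 6.1] gives them the same meaning in our setting.

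## 3 Linear Programming

### 3.1 Dual feasibility

Two scalar variables suffice to keep all dual steps short. We allow arbitrary further blocks, since we shall use the result again in Section 4.

**Lemma 3.1** *Let $\Gamma:=2n/\gamma$ and $M\ge4\Gamma$. Suppose that $x$ has scalar blocks $x_g$ and $x_f$, and that $Ax=b$ implies $x_g=M+2$ and $x_f=1$. Suppose also that $x_0$, $s_0$, and $c$ have entry 1 in both blocks, and that $y_0=0$. Then in every $\gamma$-central run with $\phi_k\ge M/(M+1)$ for all $k$:*

*(a) $\sum\alpha_D\le\tau:=4(\ln\Gamma)/M\le1/2$, and so $\psi_k\ge1-\tau$;*

*(b) $\langle x_k,s_k\rangle\le\Gamma$, and the eigenvalues of $x_ks_k$ lie in $[1/\Gamma,\Gamma]$;*

*(c) neither $y_k$ nor $\Delta y_k$ is ever the $y$-part of a certificate.*

**Proof:** We have $x_f=1$ and $x_g=1+(1-\phi)(M+1)\in[1,2]$. Since $A(x+\Delta x)=b$ and $\mu\le x_gs_g/\gamma$,

$$\Delta s_f=\sigma\mu-s_f\ge-s_f,\qquad \Delta s_g=\frac{\sigma\mu-(M+2)s_g}{x_g}\le-\Big(1+\frac M4\Big)s_g.$$

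Thus $\alpha_D<1$, and each iteration multiplies $s_g/s_f$ by at most $1-\alpha_DM/4$. This ratio starts at 1. It is always at least $1/\Gamma$, because $s_g\ge\gamma\mu/2$ and $s_f\le n\mu$. This proves (a).

It follows that $s_f\ge1/2$ and $s_g\le1$, so $1/(2n)\le\mu\le2/\gamma$, which gives (b). Finally, $y_0=0$, $(A^*y_k)_g=1-s_g>0$ for $k\ge1$, and $(A^*\Delta y)_g=-\Delta s_g>0$. □

**Theorem 3.1** *Let $M\ge32/\gamma$. The problem*

$$\min\ 2x_1+x_2+x_3+x_4,\qquad x_1+x_2=-2M,\quad x_3=M+2,\quad x_4=1,\quad x\ge0,$$

*is strictly infeasible. No $\gamma$-central run from $x_0=s_0=(1,1,1,1)$, $y_0=0$ becomes dual feasible, and none yields an exact certificate as an iterate or a direction.*

**Proof:** The vector $\bar y=-(1,1,1)$ shows strict infeasibility. Positivity of $x_1+x_2$ gives $\phi_k>M/(M+1)$, so Lemma 3.1 applies. □

### 3.2 Convergence

The other half of the goal needs no special rule. In this subsection $x$ and $s$ are vectors, and $X$ and $S$ are the corresponding diagonal matrices. Our estimate of the direction adapts an argument from the local analysis of feasible methods [13, 16].

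**Theorem 3.2** *Let $(P)$ be a strictly infeasible linear program. Consider a run in which $s_k$ is unbounded and the products $x_js_j$ are bounded above and away from zero. Then $\beta_k\to\infty$, and for some optimal solution $(\bar y,\bar s)$ of $(\bar D)$,*

$$(y_k,s_k)/\beta_k=(\bar y,\bar s)+O(1/\beta_k).$$

**Proof:** Constants may depend on the run. By [14, Proposition 5.1], $x_k$ is bounded and $\phi_k$ decreases to some $\phi_*>0$. Put $r_0:=Ax_0-b$ and $\delta_k:=\phi_k-\phi_*$.

Choose a subsequence along which $\|s_k\|\to\infty$, $s_k/\|s_k\|\to s'$, and $x_k\to x'$. Then $s'\in\operatorname{range}A^T$ and $s'^Tx'=0$. Hence every $x\ge0$ with $Ax=b+\phi r_0$ satisfies

$$0\le s'^Tx=\frac{\phi-\phi_*}{1-\phi_*}\,s'^Tx_0.$$

So $\phi_*$ is the optimal value of $\min\{\phi:Ax-\phi r_0=b,\ x\ge0\}$. Take a strictly complementary optimal pair $x^*,s^*$ for this problem [2], with supports $B$ and $N$. Then $s^{*T}x=\delta$, so $N\ne\emptyset$ and $x_N=O(\delta)$.

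The point $\tilde x:=x^*+(\delta/\delta_0)(x_0-x^*)$ has $A\tilde x=Ax$, so $s^T\tilde x=s^Tx+c_k^T(\tilde x-x)=O(1)$. Thus $s_B=O(1)$ and $s_N=O(1/\delta)$. The bounds on the products now give, componentwise,

$$x_B\asymp1,\qquad s_B\asymp1,\qquad x_N\asymp\delta,\qquad s_N\asymp1/\delta.$$

Let $\lambda:=\phi/\delta$, $\xi:=\Delta x+\lambda(0,x_N)$, and $\zeta:=\Delta s-\lambda(0,s_N)$. Then $S\xi+X\zeta=S\Delta x+X\Delta s=O(1)$. The vector

$$A\xi=-\phi r_0+\lambda A_Nx_N=-\lambda A_B(x_B-x_B^*)$$

is bounded and lies in the range of $A_B$. It therefore equals $A\xi'$ for a bounded $\xi'$ supported on $B$.

Likewise, $A_B^Ty$ is bounded, so it equals $A_B^Ty'$ for a bounded $y'$. The bounded vector $g:=c_k-A^Ty'$ has $g_B=s_B$ and $s-g\in\operatorname{range}A^T$. Hence $\zeta-\zeta'\in\operatorname{range}A^T$, where $\zeta':=c-c_k-\lambda(0,g_N)$.

Both $S\xi'$ and $X\zeta'$ are bounded. Thus $(XS)^{-1/2}S(\xi-\xi')$ and $(XS)^{-1/2}X(\zeta-\zeta')$ are orthogonal vectors with a bounded sum. It follows that $X\zeta=O(1)$, and so

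$$\Delta s_j/s_j=\lambda+O(1)\qquad(j\in N).$$

For $i,j\in N$ and large $k$, one iteration therefore changes $\ln(s_i/s_j)$ by

$$O\Big(\frac{\alpha_D}{1+\alpha_D\lambda}\Big)=O\Big(\frac1{s_j}-\frac1{(s_+)_j}\Big),$$

where we used $\lambda\asymp s_j$. These bounds telescope. Hence, for a fixed $j\in N$, $(y,s)/s_j=(\hat y,\hat s)+O(\delta)$, where $A^T\hat y+\hat s=0$, $\hat s_B=0$, and $\hat s_N>0$.

Any solution of $A^T\bar y+\bar s=0$, $\bar s\ge0$ satisfies

$$0\le\bar s^Tx^*=\phi_*\bar s^Tx_0-(1-\phi_*)b^T\bar y,$$

and $(\hat y,\hat s)$ gives equality. So $b^T\hat y>0$, $\beta\asymp1/\delta$, and $(\hat y,\hat s)/b^T\hat y$ is optimal in $(\bar D)$. □

The hypotheses hold in the setting of [14, Theorem 5.1]. That theorem gives $\|s_k\|\to\infty$, and the KMM rules keep the run central with $\mu_k$ bounded above and away from zero.

## 4 A Semidefinite Example

### 4.1 The instance

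There are two blocks of order two and three scalar blocks, so $n=7$. Put

$$x(z,\delta):=(X,\ X,\ z+\delta,\ 2-\delta,\ 1),\qquad X:=\begin{pmatrix}1&z\\z&\delta\end{pmatrix}.$$

We call the scalar blocks $x_3$, $x_g$, and $x_f$. Let $Ax=b$ be eight independent equations defining the line $\{x(z,-M):z\in\mathbf R\}$. The null space of $A$ is spanned by $d:=x(1,0)-x(0,0)$. For $0<\eta<1$, we start at

$$x_0:=x(0,1)=I,\qquad y_0:=0,\qquad s_0:=(\operatorname{diag}(1+\eta,1-\eta),\ I,\ 1,\ 1,\ 1).$$

The cost is any $c$ with $c_g=c_f=1$ and $|\langle c,d\rangle|\le2$. For example, $c=s_0$ makes the start dual feasible, while $c=(I,I,2,1,1)$ does not.

Let $\bar s$ have unit diagonal and off-diagonal entries $-1/4$ in both matrix blocks. Then $\bar s\succ0$, $\langle\bar s,d\rangle=0$, and $\langle\bar s,x(0,-M)\rangle=5-2M$. So $(P)$ is strictly infeasible for $M\ge3$.

Informally, the example works as follows. The multipliers of the two copies of $X$ can share the work of certifying infeasibility in any proportion. The constraint $x_3\ge0$ forces $X$ along a curved route to the boundary, and this makes the difference of the multipliers rotate. The last two blocks leave too little centering to stop the rotation.

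For the rest of this section we make the following

**Assumption 4.1** *The run is $\gamma$-central, and $M\ge4\Gamma$, where $\Gamma=14/\gamma$.*

Unless we say otherwise, implied constants now depend only on $\gamma$. Each estimate uses centrality only up to the last iterate that it mentions.

The primal iterates are $x(z,\delta)$ with $\delta=\phi-(1-\phi)M$. Since $\delta>z^2$, we have $\phi>M/(M+1)$, so Lemma 3.1 applies, and $\delta_k$ decreases in $(0,1]$. Write

$$s=(S_1,S_2,s_3,s_g,s_f),\qquad S_i=\begin{pmatrix}p_i&q_i\\q_i&r_i\end{pmatrix},$$

and let $p,q,r$ be the entries of $S_1+S_2$. Then $\chi:=\langle s,d\rangle=2q+s_3$ equals $\langle c_k,d\rangle$, so $|\chi|\le2$. We use the scaling

$$t:=r^{-1/2},\qquad T:=\operatorname{diag}(1,t),\qquad \hat X:=T^{-1}XT^{-1},\qquad \hat S_i:=TS_iT.$$

**Lemma 4.1** *At every iterate, $t\asymp\sqrt\delta$, $x_3\asymp\sqrt\delta$, $s_3\asymp1/\sqrt\delta$, and the eigenvalues of $\hat X$ and $\hat S_i$ are $\asymp1$. For small $\delta$, also $z\asymp\sqrt\delta$ and $q<0$.*

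**Proof:** We have $\langle s,x(0,\delta)\rangle=\langle s,x\rangle-z\chi\le\Gamma+2$, so $p_i+\delta r_i=O(1)$. With $T_0:=\operatorname{diag}(1,\sqrt\delta)$, both $T_0S_iT_0$ and $T_0^{-1}XT_0^{-1}$ are therefore bounded. Their product has eigenvalues at least $1/\Gamma$, so their inverses are bounded too. In particular $r\asymp1/\delta$, and we may replace $T_0$ by $T$.

Next, $s_3=\chi-2q=O(1/\sqrt\delta)$ and $x_3\le2\sqrt\delta$, while $x_3s_3\ge1/\Gamma$. The last claims follow from $z=x_3-\delta$ and $2q=\chi-s_3$. □

Since $\beta=\langle c_k-s,x(0,-M)\rangle$, we have

$$\beta=(M+\delta)(r+s_3-s_g)+O(1), \tag{4.1}$$

where this constant depends on the instance. There are thus two cases.

If $\delta_k\not\to0$, then $s_k$ and $\beta_k$ are bounded. The residual $c_k/\beta_k$ has an entry equal to $1/\beta_k$, so no accumulation point of the shadow iterates is a certificate. We say that the run *stalls*.

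If $\delta_k\to0$, then $\beta_k\to\infty$ and, with $\Pi:=\operatorname{diag}(0,1)$,

$$\frac s\beta=\frac1M\Big(\frac{r_1}r\Pi,\ \frac{r_2}r\Pi,\ 0,\ 0,\ 0\Big)+o(1). \tag{4.2}$$

Every feasible solution of $(\bar D)$ has $M\langle\bar s,x_0\rangle-1=(M+1)\langle\bar s,x(0,0)\rangle\ge0$. By (4.2), the shadow iterates are eventually bounded and all their accumulation points are optimal. They converge if and only if $r_1/r_2$ does.

### 4.2 The search direction

Put $\lambda:=(M+\delta)/\delta$, so that $\Delta\delta=-\lambda\delta$, and define

$$h:=\alpha_D\lambda,\qquad \theta:=t_+/t,\qquad G:=-\lambda^{-1}T^{-1}\Delta X\,X^{-1}T.$$

We treat the three directions together. Let $\rho$ be an upper bound, over both matrix blocks and all iterations, on the arithmetic mean of the two eigenvalues of $XS_i$ minus the mean used in $\mathcal M$. For the dual HKM direction we take $\rho=0$.

**Lemma 4.2** *There are $\delta_*,\rho_*>0$, depending only on $\gamma$, such that if $\delta\le\delta_*$ and $\rho\le\rho_*$, then:*

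*(a) $\|U\|\asymp\lambda$, $\|G\|=O(1)$, and $G_{12}\asymp1$;*

*(b) $TS_i^+T=\hat S_i+h(\operatorname{sym}(\hat S_iG)+E_i)$, with $\|E_i\|=O(1/\lambda+\rho)$;*

*(c) $h=O(1)$, $\theta\asymp1$, and $1-\theta\asymp h$.*

**Proof:** Write $\Delta z=-\lambda\omega\sqrt\delta$. By Lemma 4.1, $\|U\|\asymp\lambda(1+|\omega|)$. Comparing (2.1) with (2.2) gives

$$T\Delta S_iT=\lambda(\operatorname{sym}(\hat S_iG)+E_i),\qquad \|E_i\|=O\big(1/\lambda+\rho(1+|\omega|)\big).$$

We also have

$$\Delta X\,X^{-1}=\frac1{\det X}\begin{pmatrix}-z\Delta z&\Delta z\\ \delta\Delta z-z\Delta\delta&\Delta\delta-z\Delta z\end{pmatrix},\qquad \Delta s_3=\frac{\sigma\mu}{x_3}-s_3-\frac{s_3}{x_3}(\Delta z+\Delta\delta).$$

Substitute these into $2\Delta q+\Delta s_3=\langle c,d\rangle-\chi$ and multiply by $\sqrt\delta/\lambda$. The result is

$$\omega\left[\frac{\delta(p-2qz+r\delta)}{\det X}+\frac{\delta s_3}{x_3}\right]=\frac{\delta^{3/2}(rz-q)}{\det X}+O\big(\sqrt\delta+\rho(1+|\omega|)\big).$$

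Because $z\asymp\sqrt\delta$ and $q<0$, the bracket and the fraction on the right are both $\asymp1$. So $\omega\asymp1$ if $\delta_*$ and $\rho_*$ are small. Since $G_{12}=\omega t\sqrt\delta/\det X$, this proves (a) and (b).

We have $\det G=-\omega^2\delta/\det X$, so $G$ has a unit eigenvector $v$ with eigenvalue $-g$, where $g\asymp1$. By (b),

$$0<v^TTS_1^+Tv\le(1-hg)\,v^T\hat S_1v+h\|E_1\|.$$

After decreasing $\delta_*$ and $\rho_*$ if necessary, we get $h=O(1)$.

Finally, (2.1) gives $-\langle U,V\rangle=\langle U,\mathcal M(U)\rangle+O(\|U\|)\asymp\lambda^2$. On the other hand,

$$-\langle U,V\rangle=-\langle\Delta x,\Delta s\rangle=\lambda\delta(\Delta r+\Delta s_3-\Delta s_g)+O(\lambda\sqrt\delta).$$

Here $\Delta s_3=O(\lambda/\sqrt\delta)$ and $\Delta s_g=O(\lambda\delta)$, so $\Delta r\asymp\lambda/\delta\asymp\lambda r$. Hence $\theta^{-2}-1=\alpha_D\Delta r/r\asymp h$, which completes (c). □

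If the run does not stall, then $t\to0$, and (c) gives $\sum h_k=\infty$.

### 4.3 What convergence would imply

The limit in (4.2) involves only one entry of each $S_i$. We now show that convergence would force the whole matrices to become proportional, up to an error $O(\rho)$. We use a discrete form of the classical Landau inequality, which needs no bound on the steps.

**Lemma 4.3** *Let $h_k>0$ with $\sum h_k=\infty$, and let $a,\ell>0$. Suppose that, for large $k$,*

$$f_{k+1}-f_k=h_k(a_kg_k+u_k),\qquad a_k\ge a,\qquad |g_{k+1}-g_k|\le\ell h_k.$$

*Let $\bar f,\bar g,\bar u$ be the upper limits of $|f_k|,|g_k|,|u_k|$. Then $\bar g\le4\max\{\bar u/a,\ (\ell\bar f/a)^{1/2}\}$.*

**Proof:** Suppose $4\bar u/a<v<\bar g$, and take a large $k$ with $|g_k|\ge v$, say $g_k\ge v$. Let $l$ be the first index with $\sum_{k\le j<l}h_j\ge v/(2\ell)$. For $k\le j<l$ we have $g_j\ge v/2$, and so $a_jg_j+u_j\ge av/4$. Thus $f_l-f_k\ge av^2/(8\ell)$. Since $k$ can be arbitrarily large, $av^2\le16\ell\bar f$. □

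**Proposition 4.1** *Suppose $\rho\le\rho_*$, the run does not stall, and $r_1/r_2\to\nu$. Then $\limsup\|\hat S_1-\nu\hat S_2\|=O(\rho)$.*

**Proof:** By Lemma 4.1, $\nu\asymp1$. Put $Y:=\hat S_1-\nu\hat S_2$, $E:=E_1-\nu E_2$, and $\Theta:=\operatorname{diag}(1,\theta)$. For large $k$, Lemma 4.2 gives $Y_+=\Theta\big(Y+h(\operatorname{sym}(YG)+E)\big)\Theta$, and hence

$$\begin{aligned}
Y^+_{22}-Y_{22}&=h\big(\theta^2G_{12}Y_{12}+O(|Y_{22}|+\|E\|)\big),\\
Y^+_{12}-Y_{12}&=h\big(\tfrac12\theta G_{12}Y_{11}+O(|Y_{12}|+|Y_{22}|+\|E\|)\big),\\
\|Y_+-Y\|&=h\,O(\|Y\|+\|E\|).
\end{aligned}$$

We know that $Y_{22}\to0$ and $\limsup\|E\|=O(\rho)$. Let $v:=\limsup\|Y\|$, which is finite. We may assume $v>\rho$, so Lemma 4.3 applies with $\ell=O(v)$. The first equation gives $\limsup|Y_{12}|=O(\rho)$. The second then gives $\limsup|Y_{11}|=O(\sqrt{v\rho})$. Thus $v=O(\sqrt{v\rho})$, that is, $v=O(\rho)$. □

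## 5 Nonconvergence and an Iteration Bound

### 5.1 Arbitrary step sizes

A parameter rule might try to steer $S_1$ and $S_2$ into proportion. For the dual HKM direction, the quantity

$$J:=-\det(S_1-S_2)/\det S_2$$

prevents this. It starts at $\eta^2$, and only the centering term can decrease it.

**Theorem 5.1** *For every $\gamma\in(0,1)$ there is an $M(\gamma)$ with the following property. Let $M\ge M(\gamma)$ and $0<\eta<1-\gamma$, and consider any $\gamma$-central run with the dual HKM direction on the instance of Section 4.1. Then either the run stalls, or $\beta_k\to\infty$ and the shadow iterates have at least two accumulation points. Moreover, $\psi_k\ge1/2$ for all $k$, and neither $y_k$ nor $\Delta y_k$ ever gives an exact certificate.*

**Proof:** The last sentence is Lemma 3.1. Put $H:=(1-\alpha_D)I-\alpha_D\Delta X\,X^{-1}$ and $D:=S_1-S_2$. By (2.2),

$$S_i^+=\operatorname{sym}(S_iH)+\alpha_D\sigma\mu X^{-1},\qquad D_+=\operatorname{sym}(DH).$$

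Since $\delta$ decreases, Lemma 4.1 gives $X_+\preceq O(1)X$ at every iteration. Also $S_2^+\succeq X_+^{-1}/\Gamma$. Hence $\sigma\mu X^{-1}\preceq C_1S_2^+$, with $C_1$ depending only on $\gamma$. Choose $M(\gamma)\ge4\Gamma$ so large that $C_1\tau\le1/2$ in Lemma 3.1. Then

$$\operatorname{sym}(S_2H)\succeq(1-C_1\alpha_D)S_2^+\succ0.$$

For a matrix $Y$ of order two, let $\operatorname{sk}Y:=(Y_{12}-Y_{21})/2$, so that $\det\operatorname{sym}Y=\det Y-(\operatorname{sk}Y)^2$. We obtain

$$\begin{aligned}
(1-C_1\alpha_D)^2\det S_2^+&\le\det S_2\det H-\operatorname{sk}(S_2H)^2,\\
-\det D_+&=-\det D\det H+\operatorname{sk}(DH)^2.
\end{aligned}$$

The first relation shows that $\det H>0$, so by the second $J$ stays positive. Dividing gives

$$J_+\ge(1-C_1\alpha_D)^2\left(J+\frac{\operatorname{sk}(DH)^2+J\operatorname{sk}(S_2H)^2}{\det S_2\det H}\right). \tag{5.1}$$

Since $\sum C_1\alpha_D\le1/2$, we conclude that $J_k\ge\eta^2/4$ for all $k$.

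Suppose the run does not stall and the shadow iterates converge. Proposition 4.1 with $\rho=0$ gives $\hat S_1-\nu\hat S_2\to0$. Then $J\to-(\nu-1)^2\le0$, a contradiction. □

The choice $c=s_0$ shows that convergence fails even when dual feasibility is given at the outset. Note also that $M(\gamma)$ does not depend on $\eta$, so the starting point can be arbitrarily well centered.

### 5.2 The number of iterations

Section 5.3 of [14] recommends long dual steps when infeasibility is suspected. On our example, no use of them within the neighborhood achieves even linear convergence of the residual. The reason is that the increments in (5.1) must be summable.

**Theorem 5.2** *Under the hypotheses of Theorem 5.1, $\beta_k\le e^{C\sqrt k}$ for all $k\ge1$, where $C$ depends on $\gamma$, the instance, and $\eta$, but not on the run. Thus $\Omega(\ln^2(1/\epsilon))$ iterations are needed to reach a shadow iterate with residual at most $\epsilon$.*

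**Proof:** Here constants may depend on the instance and on $\eta$. While $\delta>\delta_*$, the pair $(x,s)$ lies in a fixed compact set of positive definite pairs, so $\Delta s$ is bounded. Hence $s$ is bounded up to and including the first index $k_0$, if any, with $\delta\le\delta_*$. All sums below are over $k_0\le k<K$.

Let $m:=|\operatorname{sk}(\hat S_1G)|+|\operatorname{sk}(\hat S_2G)|$. The matrix $T^{-1}HT=(1-\alpha_D)I+hG$ is bounded, and $J\ge\eta^2/4$. So the fraction in (5.1) is at least a constant times $h^2m^2$. Since $J$ is bounded above by Lemma 4.1, we get $\sum h^2m^2=O(1)$. With $f:=hm+\alpha_D$, the Cauchy-Schwarz inequality gives

$$\sum f=O(\sqrt K). \tag{5.2}$$

Now put $Z:=\hat S_2^{-1}\hat S_1$, a bounded matrix. From $\hat S_iG=G^T\hat S_i+O(m)$ we find

$$\hat S_2(ZG-GZ)=\hat S_1G-\hat S_2GZ=O(m). \tag{5.3}$$

The $(1,2)$ entry of $ZG-GZ$ is $(Z_{11}-Z_{22})G_{12}+Z_{12}(G_{22}-G_{11})$. Hence $|Z_{11}-Z_{22}|=O(m+|Z_{12}|)$. Since $J=-\det(Z-I)$, the eigenvalues of $Z$ differ by at least $2\sqrt J\ge\eta$. The square of their difference is $(Z_{11}-Z_{22})^2+4Z_{12}Z_{21}$, so

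$$1=O(m+|Z_{12}|+|Z_{21}|). \tag{5.4}$$

By Lemma 4.2(b) and (5.3), $TS_1^+T-(TS_2^+T)Z=O(f)$. As $TS_2^+T$ has a bounded inverse, this gives $Z_+=\Theta^{-1}(Z+O(f))\Theta$, where $\Theta=\operatorname{diag}(1,\theta)$. Therefore

$$(1-\theta)|Z_{12}|=|Z_{12}|-|Z_{12}^+|+O(f),\qquad(\theta^{-1}-1)|Z_{21}|=|Z_{21}^+|-|Z_{21}|+O(f).$$

Both coefficients on the left are $\asymp h$, and the differences on the right telescope. With (5.4) and (5.2), we obtain $\sum h=O(1+\sum f)=O(\sqrt K)$. Each iteration increases $\ln r$ by $O(h)$, so (4.1) gives $|\beta_K|\le e^{C\sqrt K}$. The residual has norm at least $1/|\beta_K|$. □

### 5.3 Equal step sizes

We now take $\alpha_P=\alpha_D=\alpha$ and allow any of the three directions. Estimates like the next one are standard; compare [8, 18].

**Lemma 5.1** *Suppose the eigenvalues of $W$ lie in $[1/\Gamma,\Gamma]$, $\alpha\le1$, and $\alpha\|U\|\le1/2$. Then in each block the ordered eigenvalues of $x_+s_+$ are*

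$$(1-\alpha)w_j+\alpha\sigma\mu+O\big(\alpha^2(1+\|U\|^2)\big).$$

**Proof:** The matrix $x_+s_+$ is similar to $(I+\alpha U)^{1/2}(W+\alpha V)(I+\alpha U)^{1/2}$. Up to the stated error, this is

$$(1-\alpha)W+\alpha\sigma\mu I+\alpha\big(\operatorname{sym}(UW)-\mathcal M(U)\big).$$

Two means of $w_j$ and $w_l$ differ by at most $|w_j-w_l|$. Hence $\operatorname{sym}(UW)-\mathcal M(U)=QW-WQ$ for a block-diagonal skew-symmetric $Q$ with $\|Q\|\le\|U\|$. Up to the same error, the displayed matrix is thus $e^{\alpha Q}((1-\alpha)W+\alpha\sigma\mu I)e^{-\alpha Q}$. Weyl's inequality finishes the proof. □

A usual safeguard in IIP methods is $\mu_k\ge\phi_k\mu_0$. This is the KMM condition linking complementarity to infeasibility, with its constant chosen to be tight at the start. On our example it makes a centrality assumption unnecessary.

**Theorem 5.3** *There are absolute constants $\eta_0,C_0>0$ such that the following holds on the instance of Section 4.1 whenever $0<\eta\le\eta_0$ and $M\ge C_0/\eta$. Consider any run with $\alpha_P=\alpha_D$ and $\mu_k\ge\phi_k\mu_0$ throughout, using at each iteration the HKM, NT, or dual HKM direction. Then either the run stalls, or $\beta_k\to\infty$ and the shadow iterates have at least two accumulation points.*

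**Proof:** Take $\eta_0\le1/4$. From $\phi_k>M/(M+1)$ and $\mu_0=1$ we get $\sum\alpha\le1/M$ and $\mu_k\ge1-1/M$. We claim that, in each block, the ordered eigenvalues of $xs$ stay within $\eta/4$ of their initial values.

Suppose this holds up to iterate $K$, so that these eigenvalues lie in $[1/2,2]$. By (2.1), for $k\le K$,

$$7\mu_+=7(1-\alpha+\alpha\sigma)\mu+\alpha^2\langle U,V\rangle\le7\mu+\alpha^2\big(O(1)-\|U\|^2/4\big).$$

Summing gives $\sum_{k\le K}\alpha^2(1+\|U\|^2)=O(1/M)$. For large $C_0$, Lemma 5.1 therefore applies to all these iterations. It bounds the total change in each eigenvalue by $O(1/M)\le\eta/4$, which proves the claim.

The run is thus $(1/4)$-central, and Section 4 applies with absolute constants. The arithmetic and harmonic means of $w$ and $w'$ differ by $(w-w')^2/(2(w+w'))$, so we may take $\rho=O(\eta^2)$.

Suppose the run does not stall and the shadow iterates converge. Using the same factor of $X$ in both blocks, Proposition 4.1 gives

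$$\limsup\|W_1-\nu W_2\|=O(\eta^2).$$

Comparing traces shows that $\nu\le2$ for small $\eta$. The eigenvalues of $W_1$ differ by at least $3\eta/2$, and those of $\nu W_2$ by at most $\eta$. So $\|W_1-\nu W_2\|\ge\eta/4$, a contradiction when $\eta_0$ is small. □

We next check that stalling can be avoided, and that Theorem 5.2 is tight. The *KMM rule* here means the following. Fix $0<\sigma<\sigma'<1$, and take the longest common step along which the iterate stays $\gamma$-central, $\mu\ge\phi\mu_0$, and $\mu_+\le(1-\alpha(1-\sigma'))\mu$.

**Proposition 5.1** *Let $M\ge4\Gamma$ and $0<\eta<1-\gamma$.*

*(a) With any of the three directions, the KMM rule produces a run that does not stall.*

*(b) There is a $\kappa>0$ such that, for every $K\ge1$, some $\gamma$-central run with the dual HKM direction has $\delta_K\le e^{-\kappa\sqrt K}$. Thus residual $\epsilon$ can be reached in $O(\ln^2(1/\epsilon))$ iterations.*

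**Proof:** Constants may depend on the instance. If the run in (a) stalled, $(x,s)$ would stay in a compact set of positive definite pairs, and $U$ would be bounded. By Lemma 5.1, each of the three conditions would then hold with slack at least a constant times $\alpha$, less $O(\alpha^2)$. The steps would be bounded away from zero, contradicting $\sum\alpha\le1/M$.

For (b), take $\sigma=0$ and $\alpha=\kappa/(\lambda\sqrt K)$ for $K$ iterations, so that $\delta_+=(1-\kappa/\sqrt K)\delta$. While the iterates are $\gamma$-central, $\|U\|=O(\lambda)$, by Lemma 4.2 for $\delta\le\delta_*$ and by compactness otherwise. Lemma 5.1 then shows that the eigenvalues of $x_ks_k$ are $\phi_k$ times the initial ones, up to $O(\kappa^2)$. Since $1-\eta>\gamma$ and $\phi_k\ge1/2$, centrality persists by induction if $\kappa$ is small. Continue the run with any sufficiently short steps that preserve centrality. The last claim follows from (4.1). □

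Part (a) and Theorem 5.3 give a run of the KMM algorithm itself, for each direction, in which $\beta_k\to\infty$ and the shadow iterates do not converge. So a semidefinite version of [14, Theorem 5.1] cannot dispense with the subsequence.

### 5.4 The dual strictly infeasible case

Interchange the roles of $x$ and $s$. The new primal affine space is $c+\operatorname{range}A^*$, the new cost is $x(0,-M)$, and the new dual problem is strictly infeasible. This exchange turns the dual HKM direction into the HKM direction.

Todd's primal shadow iterate for the new problem is $s_k$ divided by $-\langle s_k,x(0,-M)\rangle=\beta_k+O(1)$. Hence the nonconvergence in Theorem 5.1 and the growth bound in Theorem 5.2 hold for the HKM direction in the dual strictly infeasible case, with arbitrary step sizes. Within a fixed neighborhood, therefore, neither HKM direction admits a parameter rule that meets both goals (b) and (c) from all nearly central starting points.

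## 6 Concluding Remarks

For strictly infeasible linear programs, divergence of the dual iterates with products bounded above and away from zero is enough to make the shadow iterates converge. In our semidefinite example every accumulation point of a run that does not stall is still an optimal certificate. Yet with the dual HKM direction, no rule that respects the neighborhood can settle on one of them, or reduce the residual at a linear rate.

Our examples do not cover methods that scale the starting point to the data or that take pure centering steps. Theorems 3.1, 5.1, and 5.2 also require the neighborhood to be fixed before the instance is chosen. We have not treated the NT direction with separate step sizes, or the Alizadeh-Haeberly-Overton direction. Finally, the shadow pair in our example has no strictly complementary solution, and we do not know whether such a solution always makes some convergent rule available.
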